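# A Short Proof of the Central Limit Theorem for the Robust Realized Integrated Beta Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the stable central limit theorem of Oh, Kim, and Wang for their integrated beta estimator. The theorem allows for a time-varying beta, price jumps, and autocorrelated microstructure noise that depends on the price. Our proof uses the gaps that the estimator already leaves between its local windows, so it needs no big-block and small-block construction. It also works under weaker assumptions. The original statement requires two corrections, one in a summation range and one in the asymptotic variance. We derive the limit law both for the corrected estimator and for the estimator as printed, which needs an additional centering.

**Key words and phrases:** high-frequency financial data, pre-averaging, $\rho$-mixing, stable convergence, time-varying beta.

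**JEL classification:** C14, C22, C58

## 1 Introduction

The market beta of an asset is the slope in the regression of its returns on market returns, and intraday data make it possible to measure this slope day by day. For example, Barndorff-Nielsen and Shephard (2004) used the ratio of realized covariance to realized variance, and Aït-Sahalia et al. (2020) aggregated local slopes to allow for intraday variation. The integrated beta is a nonlinear functional of the spot covariance matrix. Jacod and Rosenbaum (2013) showed how to estimate such functionals by a Riemann sum with a bias correction. To handle conditionally independent microstructure noise, Chen (2018) combined their approach with the pre-averaging method of Jacod et al. (2009). For autocorrelated noise, Jacod et al. (2017, 2019) developed estimators of the noise moments and of the integrated volatility.

Oh et al. (2023) joined these lines of work in the robust realized integrated beta ($RIB$) estimator. Their main result, Theorem 1, is a stable central limit theorem at the rate $m^{-1/4}$, where $m$ is the number of observations. Its proof uses twelve lemmas and many estimates from the appendix of Jacod et al. (2019). Each local window is cut into big and small blocks twice, with a fixed ratio of block lengths for the limit law and with a diverging ratio for the bias.

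In this paper, we prove the theorem with five short lemmas and textbook stochastic calculus. Three observations account for the simplification.

1. Consecutive spot estimators use disjoint, well-separated stretches of data. Thus, the noise in different windows can be made independent at the outset, and no window needs to be subdivided.
2. With the coefficients frozen, the covariance of a spot estimator follows from a direct cumulant calculation. The errors due to freezing, drift, jumps, and noise estimation all satisfy one condition on their first two moments.
3. One orthogonality lemma gives the stability of the limit. The same lemma removes the interaction between the sampling error and the movement of the volatility, which is one of the longest calculations in the original proof.

The individual devices have precedents. Decoupling separated blocks goes back to Bernstein (1927) and Volkonskii and Rozanov (1959). Freezing and the symmetry argument are standard; see Barndorff-Nielsen et al. (2006). The orthogonality criterion for stable convergence is due to Jacod (1997), and Guo (2026) uses the approximation in our Lemma 1(c) in a model without noise. The second-order expansion follows Jacod and Rosenbaum (2013) and Chen (2018), and the treatment of the denominator follows Li et al. (2017). Our moment inequality is proved by a doubling argument in the manner of Ibragimov (1975); see Shao (1995) for a sharper result.

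Section 2 states the theorem and explains the two corrections, and Section 3 concludes. Appendix A proves the theorem from four lemmas, and Appendix B proves the lemmas. References to Oh et al. (2023) concern the arXiv text.

## 2 Robust realized integrated beta estimator

### 2.1 Model setup

Let $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfy the usual conditions. It carries a standard bivariate Brownian motion $\mathbf W$ and a Poisson random measure $\mathfrak p$ with compensator $dt\otimes\lambda(dz)$. The log prices $X=(X_1,X_2)^\top$ of the market and the asset follow

$$
dX_t=\mu_t\,dt+c_t\,d\mathbf W_t+\int\mathfrak d(t,z)\,\mathfrak p(dt,dz),\qquad
c_t=\begin{pmatrix}\sigma_t&0\\ \beta_t\sigma_t&q_t\end{pmatrix}. \tag{2.1}
$$

We put $\Sigma_t=c_tc_t^\top$ and $f(A)=A_{12}/A_{11}$, so that $\beta_t=f(\Sigma_t)$. The target is $I\beta=\int_0^1\beta_t\,dt$. With $\Delta=1/m$ and $t_j=j\Delta$, we observe

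$$
Y_j=X_{t_j}+\Theta_{t_j}\chi_j,\qquad \Theta_t=\operatorname{diag}(\vartheta_{1,t},\vartheta_{2,t}),\qquad 0\le j\le m.
$$

**Assumption 1.** The bivariate sequence $(\chi_j)_{j\in\mathbb Z}$ is stationary, centered, and independent of $\mathcal F_\infty=\bigvee_t\mathcal F_t$, with finite moments of all orders. The maximal correlation $\rho_d$ between $\sigma(\chi_j:j\le0)$ and $\sigma(\chi_j:j\ge d)$ satisfies $\rho_d\le Cd^{-v}$ for some $v>3$.

We write $\Lambda(d)=\mathbb E[\chi_0\chi_d^\top]$, $R=\sum_{d\in\mathbb Z}\Lambda(d)$, and $\Gamma_t=\Theta_tR\Theta_t$.

**Assumption 2.**

(a) The drift $\mu$ is progressively measurable, $\sigma$ and $q$ are adapted and càdlàg, and $\mu$ and $1/\sigma$ are locally bounded.

(b) The processes $\sigma^2,q^2,\beta,\vartheta_1,\vartheta_2$ are semimartingales.

(c) The function $\mathfrak d$ is predictable. For some $r\in[0,1)$, there are stopping times $T_p\uparrow\infty$ and deterministic $\lambda$-integrable functions $\mathcal J_p$ such that $|\mathfrak d(t,z)|^r\wedge1\le\mathcal J_p(z)$ for $t\le T_p$. Here $0^0=0$.

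**Remark 1.** The model of Oh et al. (2023) has the form (2.1), with $\beta=\beta^c$ and $\mathfrak d=(\mathfrak d_1,\beta^d_{-}\mathfrak d_1+\mathfrak d_2)^\top$ in their notation. Since $r<1$, the compensators of the small jumps can be included in $\mu$. Their Assumptions 1 and 2 imply ours. They further require $v\ge5$, $r<(2[v]-8)/(2[v]-5)$, specific Itô dynamics for the coefficients, and regularity of the volatility of volatility.

### 2.2 The estimator and its limit law

We choose integers $k,b,l,k'$ such that $k=\theta m^{1/2}+O(1)$ for some $\theta>0$ and

$$
b\asymp m^\kappa,\quad l\asymp m^\varsigma,\quad k'\asymp m^\tau,\qquad
\tfrac23<\kappa<\tfrac34,\quad \tfrac18\le\varsigma\le\tfrac15,\quad \tfrac1{4v-4}<\tau\le\tfrac18. \tag{2.2}
$$

As in the original definition, lags do not exceed $l$, that is, $k'\le l$. The thresholds satisfy

$$
u_1\asymp u_2\asymp m^{-\varpi/2},\qquad
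\max\Big\{\frac1{4-2r},\frac{4(1-\kappa)}{4-r}\Big\}<\varpi<\frac12. \tag{2.3}
$$

Let $g\not\equiv0$ be continuous on $\mathbb R$, zero outside $(0,1)$, and piecewise $C^1$ with a piecewise Lipschitz derivative. For $s\ge0$ and $x,y\in\{0,1\}$, define

$$
\phi_0(s)=\int g(t)g(t-s)\,dt,\quad \phi_1(s)=\int g'(t)g'(t-s)\,dt,\quad
\psi_x=\phi_x(0),\quad \Phi_{xy}=\int_0^1\phi_x\phi_y\,ds.
$$

The discrete weights are $g_a=g(a/k)$, $\gamma_a=g_{a+1}-g_a$, and $\phi_d^m=k\sum_a\gamma_a\gamma_{a-d}$. We set

$$
\tilde Y_j=\sum_{a=1}^{k-1}g_a(Y_{j+a}-Y_{j+a-1}),\qquad \bar Y_j=\frac1l\sum_{a=0}^{l-1}Y_{j+a},
$$

$$
\mathcal E_j^d=(Y_j-\bar Y_{j+2l})(Y_{j+d}-\bar Y_{j+4l})^\top\quad(d\ge0),\qquad
\mathcal E_j^{-d}=(\mathcal E_j^d)^\top\quad(d\ge1).
$$

Let $n=b-2k$, and let $n'$ be an integer with $n\le n'\le b-6l+1$. For $0\le i<N=\lfloor m/b\rfloor$ and $x,y\in\{1,2\}$, define

$$
(S_i)_{xy}=\frac1{nk\Delta\psi_0}\sum_{j=ib}^{ib+n-1}\tilde Y_{x,j}\tilde Y_{y,j}\,
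\mathbf 1_{\{|\tilde Y_{x,j}|\le u_x,\ |\tilde Y_{y,j}|\le u_y\}},
$$

$$
\hat\Sigma_i=S_i-\frac1{nk^2\Delta\psi_0}\sum_{j=ib}^{ib+n'-1}\sum_{|d|\le k'}\phi^m_d\,\mathcal E_j^d,\qquad
\hat\Gamma_i=\frac1{b-6l}\sum_{j=ib}^{ib+b-6l}\sum_{|d|\le k'}\mathcal E_j^d.
$$

Given any positive sequence $\delta_m\to0$, we obtain $\hat\Sigma_i^*$ from $\hat\Sigma_i$ by replacing the $(1,1)$ entry with its maximum with $\delta_m$. With $h=b\Delta$ and $\eta=\theta m^{1/2}/b$, the estimator is

$$
RIB=h\sum_{i=0}^{N-1}\big\{f(\hat\Sigma_i^*)-\eta\,\mathcal B(\hat\Sigma_i^*,\hat\Gamma_i)\big\},
$$

where

$$
\mathcal B(\Sigma,\Gamma)=\frac4{\psi_0^2\theta^4}
\Big(\frac{\theta^2\Phi_{01}}{\Sigma_{11}}+\frac{\Phi_{11}\Gamma_{11}}{\Sigma_{11}^2}\Big)
\Big(\Gamma_{11}\frac{\Sigma_{12}}{\Sigma_{11}}-\Gamma_{12}\Big).
$$

The choice $n'=b-6l+1$ gives the estimator printed in Oh et al. (2023), who write $C_k$ for $\theta$. The choice $n'=n$ gives both sums in $\hat\Sigma_i$ the same number of terms.

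**Theorem 1.** *Suppose that Assumptions 1 and 2 and conditions (2.2) and (2.3) hold. If $n'=n$, then*

$$
m^{1/4}(RIB-I\beta)\to\int_0^1\mathcal R_t\,d\tilde Z_t\qquad\mathcal F_\infty\text{-stably},
$$

*where $\tilde Z$ is a standard Brownian motion independent of $\mathcal F$ and, with time indices omitted,*

$$
\mathcal R^2=\frac2{\psi_0^2}\Big(\Phi_{00}\frac{\theta q^2}{\sigma^2}+\Phi_{01}\frac{A_1}{\theta}+\Phi_{11}\frac{A_2}{\theta^3}\Big),
$$

$$
A_1=\frac{\Gamma_{22}-2\beta\Gamma_{12}+\beta^2\Gamma_{11}}{\sigma^2}+\frac{q^2\Gamma_{11}}{\sigma^4},\qquad
A_2=\frac{2\beta^2\Gamma_{11}^2-4\beta\Gamma_{11}\Gamma_{12}+\Gamma_{11}\Gamma_{22}+\Gamma_{12}^2}{\sigma^4}.
$$

*More generally, for $n\le n'\le b-6l+1$, the same limit holds for*

$$
\mathcal T_m=m^{1/4}\Big(RIB-I\beta-\varepsilon_m\int_0^1D_t\,dt\Big),
$$

*where $\varepsilon_m=n'/n-1$, $D=\alpha(\beta\Gamma_{11}-\Gamma_{12})/\sigma^2$, and $\alpha=\psi_1/(\theta^2\psi_0)$.*

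**Remark 2.** Theorem 1 covers all the tuning parameters of Oh et al. (2023). Only (2.3) needs checking. With $V=[v]\ge5$, they assume

$$
\frac{V-1}{2V-r}<\varpi<\frac{2V-5}{4V-8}.
$$

The upper bound is below $1/2$. The lower bound is at least $1/(4-2r)$, because their restriction on $r$ implies $r\le(2V-4)/(2V-3)$. It is also at least $4/\{3(4-r)\}$, because $r(3V-7)\le4V-12$. Since $1-\kappa<1/3$, (2.3) follows.

**Remark 3.** The original statement cannot be proved exactly as printed, for two reasons.

First, the printed range gives $\varepsilon_m\sim2k/b$, so that $m^{1/4}\varepsilon_m\to\infty$. For example, take $\sigma=q=\beta=\vartheta_1=\vartheta_2=1$, no drift or jumps, and i.i.d. $N(0,I_2)$ noise. Then $D=\alpha>0$, and Theorem 1 shows that $m^{1/4}(RIB-I\beta)\to+\infty$ in probability. The original proof treats the two ranges as equal: in the proof of its Lemma 1(b), a sum of $b-2k$ terms in $\xi^{m,2}$ is rewritten with $b-6l+1$ terms. Thus, we regard $n'=n$ as the intended definition.

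Second, the two terms of the printed $A_1$ that contain $\Gamma_{11}$ each lack a factor $\sigma^{-2}$. Our $A_1$ agrees with the corresponding term of the variance estimator in their Proposition 1.

## 3 Conclusion

This paper proves the central limit theorem for the $RIB$ estimator by treating each local window as a single block. The argument requires only semimartingale coefficients, a jump activity index $r<1$, and a mixing exponent $v>3$. It also shows that the noise correction should be summed over the same number of terms as the pre-averaged products. With the printed range, a bias of order $k/b$ generally dominates the sampling error.

## References

Aït-Sahalia, Y., Kalnina, I., and Xiu, D. (2020). High-frequency factor models and regressions. *Journal of Econometrics*, 216, 86–105.

Barndorff-Nielsen, O. E., Graversen, S. E., Jacod, J., Podolskij, M., and Shephard, N. (2006). A central limit theorem for realised power and bipower variations of continuous semimartingales. In *From Stochastic Calculus to Mathematical Finance*, 33–68. Springer.

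Barndorff-Nielsen, O. E. and Shephard, N. (2004). Econometric analysis of realized covariation. *Econometrica*, 72, 885–925.

Bernstein, S. (1927). Sur l'extension du théorème limite du calcul des probabilités aux sommes de quantités dépendantes. *Mathematische Annalen*, 97, 1–59.

Chen, R. Y. (2018). Inference for volatility functionals of multivariate Itô semimartingales observed with jump and noise. arXiv:1810.04725.

Guo, Y. (2026). A note on estimation of quarticity based on spot volatility. arXiv:2604.27665.

Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables. *Theory of Probability and Its Applications*, 20, 135–141.

Jacod, J. (1997). On continuous conditional Gaussian martingales and stable convergence in law. *Séminaire de Probabilités XXXI*, 232–246.

Jacod, J., Li, Y., Mykland, P. A., Podolskij, M., and Vetter, M. (2009). Microstructure noise in the continuous case: The pre-averaging approach. *Stochastic Processes and their Applications*, 119, 2249–2276.

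Jacod, J., Li, Y., and Zheng, X. (2017). Statistical properties of microstructure noise. *Econometrica*, 85, 1133–1174.

Jacod, J., Li, Y., and Zheng, X. (2019). Estimating the integrated volatility with tick observations. *Journal of Econometrics*, 208, 80–100.

Jacod, J. and Rosenbaum, M. (2013). Quarticity and other functionals of volatility: Efficient estimation. *Annals of Statistics*, 41, 1462–1484.

Li, J., Todorov, V., and Tauchen, G. (2017). Adaptive estimation of continuous-time regression models using high-frequency data. *Journal of Econometrics*, 200, 36–47.

Oh, M., Kim, D., and Wang, Y. (2023). Robust realized integrated beta estimator with application to dynamic analysis of integrated beta. arXiv:2301.06742.

Protter, P. (2005). *Stochastic Integration and Differential Equations*, 2nd edition. Springer.

Shao, Q.-M. (1995). Maximal inequalities for partial sums of $\rho$-mixing sequences. *Annals of Probability*, 23, 948–965.

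Volkonskii, V. A. and Rozanov, Yu. A. (1959). Some limit theorems for random functions I. *Theory of Probability and Its Applications*, 4, 178–197.

# Appendix

## A Proof of Theorem 1

Constants $C$ and bounds $O(\cdot)$ are deterministic and uniform in $m$ and all indices. We write $s_i=ih$ and $I_i=(s_i,s_{i+1}]$. We have $k/b=\eta+O(1/b)$ and $\varepsilon_m=O(\eta)$, and the range of $\kappa$ gives

$$
h\eta=\theta m^{-1/2},\qquad \eta^2=o(h),\qquad h=o(\eta). \tag{A.1}
$$

In particular, $h$, $\eta^{3/2}$, and $\eta h^{1/2}$ are $o(m^{-1/4})$, and $1/k=o(\eta^2)$.

The asserted stable convergence is equivalent to

$$
\mathbb E\big[Ze^{\mathrm iy\mathcal T_m}\big]\to
\mathbb E\Big[Z\exp\Big(-\frac{y^2}2\int_0^1\mathcal R_t^2\,dt\Big)\Big] \tag{A.2}
$$

for every real $y$ and every bounded $\mathcal F_\infty$-measurable $Z$.

### A.1 Preliminary reductions

**Localization.** Absorbing the signs of $\sigma$ and $q$ into $\mathbf W$, we assume that $\sigma>0$ and $q\ge0$. Let $\mathcal P$ consist of $\sigma,\beta,\beta\sigma,q^2,D$ and the entries of $\Sigma,\Theta,\Gamma$. All of these are semimartingales. Any semimartingale, stopped strictly before suitable stopping times increasing to infinity, has the form

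$$
P=P_0+M+A,\qquad \mathbb EM_\infty^2+\mathbb E\Big(\int_0^\infty|dA|\Big)^2<\infty, \tag{A.3}
$$

with $M$ a square-integrable martingale and $A$ adapted and of finite variation (Protter, 2005, Section IV.2).

We stop all coefficients strictly before a common time, truncate their initial values, discard very large jumps, and redefine $X$ by (2.1). This changes the model on $[0,1]$ only on an event of arbitrarily small probability. Thus, we may assume that every $P\in\mathcal P$ is bounded and satisfies (A.3), that $\mu$, $1/\sigma$, and $\mathfrak d$ are bounded, and that $|\mathfrak d|^r\le\mathcal J$ with $\int\mathcal J\,d\lambda<\infty$. The Burkholder–Davis–Gundy (BDG) inequality then gives

$$
\mathbb E\sup_{t\le t'\le t+s}|X_{t'}-X_t|^p\le Cs\qquad(p=2,4,\ \ s\le1). \tag{A.4}
$$

**Independent windows.** The $i$th summand $F_i$ of $m^{1/4}RIB$ involves $\chi_j$ only for $ib\le j<(i+1)b-l$. We condition on $\mathcal F_\infty$ and split off one factor at a time to obtain

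$$
\Big|\mathbb E\Big[\prod_ie^{\mathrm iyF_i}\,\Big|\,\mathcal F_\infty\Big]
-\prod_i\mathbb E\big[e^{\mathrm iyF_i}\mid\mathcal F_\infty\big]\Big|
\le CN\rho_l\le Cm^{1/3-v/8}\to0.
$$

Therefore, in proving (A.2), we may replace the strings $(\chi_j)_{ib\le j<(i+1)b}$ by independent copies that are also independent of $\mathcal F_\infty$. We do so from now on.

Let $\mathcal K_i=\mathcal F_{s_i}\vee\sigma(\chi_j:0\le j<ib)$ and $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal K_i]$. For a variable that depends only on $\mathcal F_\infty$ and the $i$th string, $\mathbb E_i$ agrees with $\mathbb E[\,\cdot\mid\mathcal F_{s_i}]$. All variables attached to window $i$ below are $\mathcal K_{i+1}$-measurable.

**Averaged norms.** In window $i$, we write $\operatorname{av}U_j=n^{-1}\sum_{j=ib}^{ib+n-1}U_j$. For arrays indexed by windows and by observations, respectively, we set

$$
\|U_i\|_p^p=\frac1N\sum_i\mathbb E|U_i|^p,\qquad
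\|U_j\|_p^p=\frac1N\sum_i\operatorname{av}\mathbb E|U_j|^p.
$$

These are $L^p$ norms on a product probability space, so the inequalities of Hölder and Minkowski apply.

For $P\in\mathcal P$, Doob's inequality bounds $\mathbb E\sup_{s\le t'\le t}|P_{t'}-P_s|^2$ by the increment over $[s,t]$ of the bounded increasing function $8\mathbb EM_t^2+2\mathbb E(\int_0^t|dA|)^2$. Hence, with $\operatorname{osc}_iP=\sup_{t\in I_i}|P_t-P_{s_i}|$,

$$
\|\operatorname{osc}_iP\|_2^2\le Ch,\qquad
\frac1m\sum_{j\ge0}\mathbb E\sup_{t_j\le t\le t_{j+d}}|P_t-P_{t_j}|^2\le Cd\Delta. \tag{A.5}
$$

**Definition 1.** An array $\xi_i$ is *negligible* if

$$
\|\xi_i\|_2=o(h^{1/2})\qquad\text{and}\qquad\|\mathbb E_i\xi_i\|_1=o(m^{-1/4}).
$$

We write $U_i\approx U_i'$ if $U_i-U_i'$ is negligible.

By (A.1), the single bound $\|\xi_i\|_2=o(m^{-1/4})$ is sufficient for negligibility.

### A.2 Properties of spot volatility: Continuous part

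Let $G_j=(k\Delta\psi_0)^{-1/2}\sum_ag_a\mathbf 1_{(t_{j+a-1},t_{j+a}]}$, and define

$$
\mathbf x_j=\int G_jc_t\,d\mathbf W_t,\qquad
\boldsymbol\nu_j=-(k\Delta\psi_0)^{-1/2}\sum_{a=0}^{k-1}\gamma_a\Theta_{t_{j+a}}\chi_{j+a},\qquad
\tilde\mu_j=\int G_j\mu_t\,dt.
$$

Put $\mathbf y_j=\mathbf x_j+\boldsymbol\nu_j$. Let $X^d$ be the sum of the jumps of $X$, and let $Y_j^c=Y_j-X^d_{t_j}$. Summation by parts gives $\tilde Y_j^c=(k\Delta\psi_0)^{1/2}(\mathbf y_j+\tilde\mu_j)$. Thus, the counterpart of $S_i$ without jumps or truncation is

$$
S_i^c=\operatorname{av}\,(\mathbf y_j+\tilde\mu_j)(\mathbf y_j+\tilde\mu_j)^\top.
$$

We center the main product by setting

$$
Q_j=\int G_j^2\Sigma_t\,dt,\qquad
\zeta_j=\mathbf y_j\mathbf y_j^\top-Q_j-\mathbb E[\boldsymbol\nu_j\boldsymbol\nu_j^\top\mid\mathcal F_\infty].
$$

In window $i$, a superscript $0$ on $\mathbf x_j,\boldsymbol\nu_j,\mathbf y_j,Q_j,\zeta_j$ means that $c$, $\Sigma$, and $\Theta$ are frozen at time $s_i$. Finally, let

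$$
e_i=\operatorname{av}\zeta_j^0,\qquad
\bar\Sigma_i=\frac{\operatorname{av}Q_j}{\int G_0^2\,dt},\qquad
\bar\Gamma_i=\operatorname{av}\Gamma_{t_j}.
$$

The matrix $\bar\Sigma_i$ is the mean of $\Sigma_t$ under a deterministic probability density on $I_i$.

**Lemma 1.**

(a) *We have $\mathbb E_ie_i=0$ and $\mathbb E_i|e_i|^4\le C\eta^2$.*

(b) *With $K(s)=\{\phi_0(s)\Sigma_{s_i}+\theta^{-2}\phi_1(s)\Gamma_{s_i}\}/\psi_0$, we have*

$$
\mathbb E_i[(e_i)_{xy}(e_i)_{x'y'}]=2\eta\int_0^1(K_{xx'}K_{yy'}+K_{xy'}K_{yx'})(s)\,ds+O(\eta^2).
$$

(c) *For any square-integrable $(\mathcal F_t)$-martingale $M$ and deterministic Borel functions $\pi_m$ with $|\pi_m|\le1$,*

$$
\Big\|\mathbb E_i\Big[e_i\int_{I_i}\pi_m\,dM\Big]\Big\|_1=o(m^{-1/4}).
$$

**Lemma 2.** *We have $S_i^c\approx\bar\Sigma_i+\alpha\bar\Gamma_i+e_i$.*

### A.3 Properties of spot volatility: Jump and noise parts

**Lemma 3.** *We have $S_i\approx S_i^c$.*

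**Lemma 4.** *If $n\le n'\le b-6l+1$ and the deterministic weights $\omega_d$ satisfy $|\omega_d-1|\le C(1+|d|)/k$, then*

$$
\frac1{n'}\sum_{j=ib}^{ib+n'-1}\sum_{|d|\le k'}\omega_d\,\mathcal E_j^d\approx\bar\Gamma_i.
$$

*In particular, this holds for $\omega_d=1$ and for $\omega_d=\phi_d^m/\psi_1$.*

### A.4 A key decomposition

By Lemma 4, the term subtracted from $S_i$ in $\hat\Sigma_i$ is $\approx(1+\varepsilon_m)\alpha\bar\Gamma_i$. Also, $\|\varepsilon_m(\bar\Gamma_i-\Gamma_{s_i})\|_2\le C\eta h^{1/2}$. Lemmas 2–4 therefore give

$$
\hat\Sigma_i=\Sigma_{s_i}+e_i+w_i-\varepsilon_m\alpha\Gamma_{s_i}+\xi_i,\qquad
\hat\Gamma_i\approx\bar\Gamma_i, \tag{A.6}
$$

where $\xi_i$ is negligible and $w_i=\bar\Sigma_i-\Sigma_{s_i}$. The array $w_i$ is bounded and satisfies $\|w_i\|_2^2\le Ch$. Integration by parts gives $w_i=\int_{I_i}\pi_m\,d\Sigma$ for a deterministic $\pi_m$ with values in $[0,1]$.

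**Proof of Theorem 1.**

*Step 1: The denominator.* We have $\mathbb E\max_i|e_i|^4\le CN\eta^2\to0$, and every negligible array satisfies $\mathbb E\max_i|\xi_i|^2\le N\|\xi_i\|_2^2\to0$. Hence,

$$
\max_i\big(|\hat\Sigma_i-\bar\Sigma_i|+|\hat\Gamma_i-\bar\Gamma_i|\big)\xrightarrow{p}0.
$$

The pairs $(\bar\Sigma_i,\bar\Gamma_i)$ and $(\Sigma_{s_i},\Gamma_{s_i})$ lie in a fixed compact set on which $\Sigma_{11}\ge1/C$. Thus, we may replace $\hat\Sigma_i^*$ by $\hat\Sigma_i$, and replace $f$ and $\mathcal B$ by smooth, compactly supported functions that agree with them near this set. The probability that this changes $RIB$ tends to zero.

*Step 2: Bias and variance.* With all processes evaluated at $s_i$, the derivatives of $f$ at $\Sigma_{s_i}$ are

$$
f_i'(A)=\frac{A_{12}-\beta A_{11}}{\sigma^2},\qquad
\tfrac12f_i''(A,A)=\frac{A_{11}(\beta A_{11}-A_{12})}{\sigma^4}.
$$

We use Lemma 1(b) together with $\Sigma_{12}=\beta\Sigma_{11}$ and $\Sigma_{22}-2\beta\Sigma_{12}+\beta^2\Sigma_{11}=q^2$. Up to errors $O(\eta^2)$, we obtain

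$$
\tfrac12\mathbb E_if_i''(e_i,e_i)=\frac{4\eta}{\sigma^4}\int_0^1K_{11}(\beta K_{11}-K_{12})\,ds
=\eta\,\mathcal B(\Sigma_{s_i},\Gamma_{s_i}), \tag{A.7}
$$

$$
\mathbb E_i[f_i'(e_i)^2]=\frac{2\eta}{\sigma^4}\int_0^1
\big\{K_{11}(K_{22}-2\beta K_{12}+\beta^2K_{11})+(K_{12}-\beta K_{11})^2\big\}ds
=\frac\eta\theta\mathcal R_{s_i}^2. \tag{A.8}
$$

*Step 3: Linearization.* Put $z_i=\hat\Sigma_i-\Sigma_{s_i}-e_i$. By (A.1) and (A.6), $\|z_i-w_i\|_2=o(h^{1/2})$ and $\|z_i\|_2+\|\hat\Gamma_i-\Gamma_{s_i}\|_2\le Ch^{1/2}$. Expanding first in $z_i$ and then in $e_i$, we get

$$
f(\hat\Sigma_i)-\eta\mathcal B(\hat\Sigma_i,\hat\Gamma_i)
=\beta_{s_i}+\varepsilon_mD_{s_i}+f_i'(e_i)+U_i+U_i',
$$

where

$$
U_i=f_i'(w_i+\xi_i)+f_i''(e_i,w_i)+\tfrac12f_i''(e_i,e_i)-\eta\mathcal B(\Sigma_{s_i},\Gamma_{s_i}),
$$

$$
|U_i'|\le C\big\{|e_i|^3+|e_i|^2|z_i|+|z_i|^2+|e_i||z_i-w_i|
+\eta(|e_i|+|z_i|+|\hat\Gamma_i-\Gamma_{s_i}|)\big\}.
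$$

Hölder's inequality and (A.1) give

$$
\|U_i'\|_1\le C(\eta^{3/2}+\eta h^{1/2}+h)+o(\eta^{1/2}h^{1/2})=o(m^{-1/4}),
$$

$$
\|U_i\|_2\le C(h^{1/2}+\eta^{1/2}h^{1/4}+\eta)=o(\eta^{1/2}).
$$

We claim that $\|\mathbb E_iU_i\|_1=o(m^{-1/4})$. By (A.7) and the negligibility of $\xi_i$, only the terms with $w_i$ need attention. Split $w_i=\int_{I_i}\pi_m\,d\Sigma$ according to (A.3). The martingale part has conditional mean zero, and Lemma 1(c) handles its product with $e_i$. The finite variation part contributes at most

$$
\frac CN\,\mathbb E\Big[\big(1+\max_i|e_i|\big)\int_0^1|dA|\Big]\le Ch.
$$

This proves the claim. The variables $U_i-\mathbb E_iU_i$ are orthogonal, so

$$
\mathbb E\Big|m^{1/4}h\sum_iU_i\Big|\le m^{1/4}\|\mathbb E_iU_i\|_1+m^{1/4}h^{1/2}\|U_i\|_2\to0.
$$

Finally, for $P=\beta$ and $P=D$, (A.3) gives

$$
\int_0^1P_t\,dt-h\sum_iP_{s_i}=\sum_i\int_{I_i}(s_{i+1}-t)\,dP_t+O(h)=O_p(h).
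$$

We conclude that $\mathcal T_m=\sum_iJ_i+o_p(1)$, where $J_i=m^{1/4}hf_i'(e_i)$.

*Step 4: The stable limit.* By Lemma 1(a) and (A.8),

$$
\mathbb E_iJ_i=0,\qquad \mathbb E_iJ_i^2=h\{\mathcal R_{s_i}^2+O(\eta)\},\qquad \mathbb E_iJ_i^4\le Ch^2.
$$

The variables $\Pi_a=\exp\sum_{i<a}(\mathrm iyJ_i+\tfrac12y^2\mathbb E_iJ_i^2)$, $0\le a\le N$, are uniformly bounded. Taylor's formula gives

$$
\Pi_{i+1}-\Pi_i=\Pi_i(\mathrm iyJ_i+\varrho_i),\qquad
|\mathbb E_i\varrho_i|\le Ch^{3/2},\qquad \mathbb E_i|\varrho_i|^2\le Ch^2.
$$

For $Z$ as in (A.2), let $M_t=\mathbb E[Z\mid\mathcal F_t]$ and $\Delta_iM=M_{s_{i+1}}-M_{s_i}$. Since $\mathbb E[Z\mid\mathcal K_{i+1}]=M_{s_{i+1}}$,

$$
\mathbb E[Z(\Pi_N-1)]=\sum_i\mathbb E\Big[\Pi_i\big\{M_{s_i}\mathbb E_i\varrho_i+\varrho_i\Delta_iM
+\mathrm iy\,\mathbb E_i[J_i\Delta_iM]\big\}\Big].
$$

The first two terms sum to $O(h^{1/2})$, where we use the Cauchy–Schwarz inequality and $\sum_i\mathbb E(\Delta_iM)^2\le C$. The third sums to $o(1)$ by Lemma 1(c). Hence, $\mathbb E[Z\Pi_N]\to\mathbb EZ$.

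We apply this with $Z\exp(-\tfrac12y^2\int_0^1\mathcal R_t^2dt)$ in place of $Z$. Since $\mathcal R^2$ is bounded and càdlàg, $\sum_i\mathbb E_iJ_i^2\to\int_0^1\mathcal R_t^2dt$ boundedly, and (A.2) follows. ∎

## B Details of proofs

### B.1 Auxiliary estimates

The function $g$ is Lipschitz and $g'$ has bounded variation on $\mathbb R$. Hence, $\phi_0$ and $\phi_1$ are Lipschitz, and they vanish on $[1,\infty)$. Since $k\gamma_a$ is the mean of $g'$ over $[a/k,(a+1)/k]$, we also have, uniformly in $d$,

$$
\begin{gathered}
|\gamma_a|\le C/k,\qquad \sum_a|\gamma_{a+d}-\gamma_a|\le C|d|/k,\\
\frac1k\sum_ag_ag_{a-d}=\phi_0(|d|/k)+O(1/k),\qquad \phi_d^m=\phi_1(|d|/k)+O(1/k).
\end{gathered} \tag{B.1}
$$

Let $H$ be progressively measurable with $\mathbb E\int_0^1|H_t|^2dt<\infty$. On $I_i$, let $H^{[m]}$ be the mean of $H$ over $I_{i-1}$, with $H^{[m]}=0$ on $I_0$. This value is $\mathcal F_{s_i}$-measurable, and

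$$
\mathbb E\int_0^{Nh}|H_t-H^{[m]}_t|^2\,dt\to0. \tag{B.2}
$$

Indeed, $H\mapsto H^{[m]}$ is a contraction in $L^2(dt)$. Convergence holds for continuous paths, hence for all square-integrable paths, and dominated convergence gives (B.2).

The following lemma supplies the moment bounds for sums within one window.

**Lemma 5.** *Let $1\le\ell\le n$, and let $j$ range over $n$ consecutive indices of one window, where $n$ is now arbitrary.*

(a) *If $U_j$ is measurable with respect to $\mathcal F_{t_{j+\ell}}\vee\sigma(\chi_j,\dots,\chi_{j+\ell-1})$ and $\mathbb E[U_j\mid\mathcal F_{t_j}]=0$, then*

$$
\mathbb E\Big|\sum_jU_j\Big|^2\le C\ell\sum_j\mathbb E|U_j|^2.
$$

(b) *If $U_j$ is a centered function of $(\chi_a,\mathbf W_{t_{a+1}}-\mathbf W_{t_a})_{j\le a<j+\ell}$, then for $p=2,4,8,\dots$,*

$$
\mathbb E\Big|\sum_jU_j\Big|^p\le C_p(n\ell)^{p/2}\max_j\mathbb E|U_j|^p.
$$

**Proof.** We may take the $U_j$ to be real. For $j'\ge j+\ell$, the conditional means of $U_j$ and $U_{j'}$ given $\mathcal F_\infty$ are orthogonal. Their conditional covariance is controlled by the mixing coefficient. Thus,

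$$
|\mathbb E[U_jU_{j'}]|\le\rho_{j'-j-\ell+1}\,(\mathbb EU_j^2\,\mathbb EU_{j'}^2)^{1/2}. \tag{B.3}
$$

Summing, with the Cauchy–Schwarz inequality for $|j-j'|<\ell$, proves (a).

For (b), normalize so that $\max_j\mathbb E|U_j|^p\le1$, and split the indices into residue classes modulo $\ell$. Within one class, let $a_p(n)$ be the largest $L^p$ norm of a sum of at most $n$ consecutive terms. It suffices to show that $a_p(n)\le C_p\sqrt n$. For $p=2$, this follows from (B.3).

Let $p\ge4$, and assume the bound for $p/2$. A sum of at most $2n$ terms consists of two sums $S$ and $S'$ of at most $n$ terms each, separated by $d$ terms. (Shorter sums are bounded trivially by $d$.) The variables $|S|^{p/2}$ and $|S'|^{p/2}$ involve disjoint Brownian increments, so the argument for (B.3) bounds their correlation by $\rho_d$. Therefore,

$$
\mathbb E|SS'|^{p/2}\le Cn^{p/2}+\rho_d\,a_p(n)^p.
$$

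Since $|S+S'|\le(|S|^p+|S'|^p)^{1/p}+|SS'|^{1/2}$, we obtain

$$
a_p(2n)\le(2^{1/p}+\rho_d^{1/p})\,a_p(n)+C\sqrt n+d.
$$

Fix $d$ so that $2^{1/p}+\rho_d^{1/p}<\sqrt2$, and iterate. ∎

The coefficients of the $\chi_{j+a}$ in $\boldsymbol\nu_j$ are $O(k^{-1/2})$. We apply Lemma 5(b) with $\ell=1$ to $\boldsymbol\nu_j$, conditionally on $\mathcal F_\infty$, and the BDG inequality to $\mathbf x_j$. For every $p\ge1$, this gives

$$
\mathbb E_i\big[|\mathbf x_j|^p+|\boldsymbol\nu_j|^p+|\mathbf x_j^0|^p+|\boldsymbol\nu_j^0|^p\big]\le C_p. \tag{B.4}
$$

Since $q\ge0$, we have $(\operatorname{osc}_iq)^4\le(\operatorname{osc}_iq^2)^2$. The same two inequalities, with (A.5) and boundedness, yield

$$
\|\mathbf x_j-\mathbf x_j^0\|_4+\|\boldsymbol\nu_j-\boldsymbol\nu_j^0\|_4
\le C\big(\|\operatorname{osc}_ic\|_4+\|\operatorname{osc}_i\Theta\|_4\big)\le Ch^{1/4}. \tag{B.5}
$$

### B.2 Proofs of the lemmas in Theorem 1

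**Proof of Lemma 1.** Given $\mathcal K_i$, the frozen coefficients are constants, and $\zeta_j^0=\mathbf y_j^0\mathbf y_j^{0\top}-\mathbb E_i[\mathbf y_j^0\mathbf y_j^{0\top}]$. Thus, (a) follows from (B.4) and Lemma 5(b) with $\ell=k$.

Consider (b). By (B.1) and $\sum_d|d||\Lambda(d)|<\infty$,

$$
\mathbb E_i[\mathbf y_j^0\mathbf y_{j+d}^{0\top}]
=\frac{\sum_ag_ag_{a-d}}{k\psi_0}\,\Sigma_{s_i}
+\frac{\sum_{d'}\phi^m_{d-d'}\Theta_{s_i}\Lambda(d')\Theta_{s_i}}{k^2\Delta\psi_0}
=K(|d|/k)+O(1/k).
$$

The fourth cumulant of centered variables is

$$
\mathbb E[Z_1Z_2Z_3Z_4]-\mathbb E[Z_1Z_2]\mathbb E[Z_3Z_4]-\mathbb E[Z_1Z_3]\mathbb E[Z_2Z_4]-\mathbb E[Z_1Z_4]\mathbb E[Z_2Z_3].
$$

Take four coordinates of $\chi$ whose ordered time indices have largest gap $d\ge1$. Factoring each expectation across this gap costs $O(\rho_d)$ and makes the expression zero. If one index is fixed, there are $O(d^2)$ such configurations. Since $v>3$, the cumulants of $\chi$ are absolutely summable over the other three indices.

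Given $\mathcal K_i$, the $\mathbf x_j^0$ are jointly Gaussian and independent of the $\boldsymbol\nu_j^0$, so they do not contribute to fourth cumulants. By multilinearity, every fourth cumulant of coordinates of the $\mathbf y_j^0$ is $O(k\cdot k^{-2})=O(1/k)$. With $F=K_{xx'}K_{yy'}+K_{xy'}K_{yx'}$, it follows that

$$
\mathbb E_i[(e_i)_{xy}(e_i)_{x'y'}]=\frac1{n^2}\sum_{|d|<k}(n-|d|)F(|d|/k)+O(1/k)
=2\eta\int_0^1F(s)\,ds+O(\eta^2).
$$

Consider (c). We may replace $e_i$ by

$$
e_i'=\mathbb E[e_i\mid\mathcal F_\infty]=\operatorname{av}(\mathbf x_j^0\mathbf x_j^{0\top}-Q_j^0).
$$

By Itô's formula, $e_i'$ is a stochastic integral with respect to $\mathbf W$ over $I_i$. It is also an even function of the increments of $\mathbf W$ on $I_i$.

The Kunita–Watanabe decomposition gives $M=M_0+\int H^\top d\mathbf W+M^\perp$, where $\mathbb E\int_0^1|H_t|^2dt<\infty$ and the martingale $M^\perp$ is orthogonal to $\mathbf W$. The part $M^\perp$ contributes zero by orthogonality. The part $\int H^{[m]\top}d\mathbf W$ contributes zero because it is odd in the increments on $I_i$. By (a) and (B.2), the rest is at most

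$$
\|e_i'\|_2\,\Big\|\int_{I_i}\pi_m(H-H^{[m]})^\top d\mathbf W\Big\|_2=o(\eta^{1/2}h^{1/2})=o(m^{-1/4}).\qquad∎
$$

**Proof of Lemma 2.** We treat in turn the four terms of

$$
S_i^c=\operatorname{av}Q_j+\operatorname{av}\zeta_j
+\operatorname{av}\mathbb E[\boldsymbol\nu_j\boldsymbol\nu_j^\top\mid\mathcal F_\infty]
+\operatorname{av}(\tilde\mu_j\mathbf y_j^\top+\mathbf y_j\tilde\mu_j^\top+\tilde\mu_j\tilde\mu_j^\top).
$$

The first is $\bar\Sigma_i+O(1/k)$ by (B.1).

For the second, (A.5), (B.4), and (B.5) give $\|\zeta_j-\zeta_j^0\|_2\le Ch^{1/4}$. Both $\zeta_j$ and $\zeta_j^0$ are centered given $\mathcal F_{t_j}$. Hence, $\mathbb E_i[\operatorname{av}\zeta_j-e_i]=0$, and Lemma 5(a) with $\ell=k$ gives

$$
\|\operatorname{av}\zeta_j-e_i\|_2^2\le C\eta h^{1/2}=o(h).
$$

Thus, $\operatorname{av}\zeta_j\approx e_i$.

For the third, we have

$$
\mathbb E[\boldsymbol\nu_j\boldsymbol\nu_j^\top\mid\mathcal F_\infty]
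=\frac1{k\Delta\psi_0}\sum_{a,d}\gamma_a\gamma_{a+d}\,\Theta_{t_{j+a}}\Lambda(d)\Theta_{t_{j+a+d}}.
$$

Replace $\Theta_{t_{j+a+d}}$ by $\Theta_{t_{j+a}}$, and then $\gamma_{a+d}$ by $\gamma_a$. By (A.5) and (B.1), the error in $\|\cdot\|_2$ is at most

$$
C\sum_d|\Lambda(d)|\big\{(|d|\Delta)^{1/2}+|d|/k\big\}=O(m^{-1/2}).
$$

What remains is $(k\Delta\psi_0)^{-1}\sum_a\gamma_a^2\Gamma_{t_{j+a}}$, whose coefficients sum to $\alpha+O(1/k)$. For $0\le a<k$, we have $|\operatorname{av}\Gamma_{t_{j+a}}-\bar\Gamma_i|\le C\eta\operatorname{osc}_i\Gamma$, and this bound has norm $O(\eta h^{1/2})$. Hence, the third term is $\approx\alpha\bar\Gamma_i$.

For the fourth, note that $|\tilde\mu_j|\le Cm^{-1/4}$, so $\tilde\mu_j\tilde\mu_j^\top=O(m^{-1/2})$. The vector $\tilde\mu_j'=\int G_j\mu^{[m]}_tdt$ obeys the same bound and is constant within each window. Jensen's inequality, the boundedness of $\mu$, and (B.2) give $\|\tilde\mu_j-\tilde\mu_j'\|_4=o(m^{-1/4})$. Lemma 5(a) gives $\|\operatorname{av}\mathbf y_j\|_2\le C\eta^{1/2}$. Therefore,

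$$
\|\operatorname{av}\tilde\mu_j\mathbf y_j^\top\|_2
\le\|\tilde\mu_j-\tilde\mu_j'\|_4\|\mathbf y_j\|_4+Cm^{-1/4}\eta^{1/2}=o(m^{-1/4}).\qquad∎
$$

**Proof of Lemma 3.** Let $u=u_1\wedge u_2$. The truncated product in $S_i$ differs from $\tilde Y^c_{x,j}\tilde Y^c_{y,j}$ by at most

$$
C|\tilde Y_j^c|^2\,\mathbf 1_{\{|\tilde Y_j^c|>u/2\}}+Cu\,(|\tilde X_j^d|\wedge u). \tag{B.6}
$$

Indeed, if both $|\tilde Y_j^c|$ and $|\tilde X_j^d|$ are at most $u/2$, there is no truncation, and we expand the product. Otherwise, we bound the truncated product by $Cu^2$.

By (B.4), the first term of (B.6) contributes $O((m^{-1/4}/u)^p)$ to $\|S_i-S_i^c\|_2$ for every $p$. This is negligible because $\varpi<1/2$.

Each jump enters at most $k$ pre-averages, and $x\mapsto x\wedge u$ is subadditive. Thus, the second term contributes at most $CuV_i/h$, where $V_i=\sum_{t\in I_i}(|X_t-X_{t-}|\wedge u)$. Since $\int(|\mathfrak d|\wedge u)^pd\lambda\le Cu^{p-r}$ for $p=1,2$, the compensator of $V_i$ is at most $Chu^{1-r}$, and its martingale part has variance at most $Chu^{2-r}$. The two lower bounds in (2.3) now give

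$$
\|uV_i/h\|_1\le Cu^{2-r}=o(m^{-1/4}),\qquad
\|uV_i/h\|_2^2\le C\big(u^{4-2r}+u^{4-r}/h\big)=o(h).\qquad∎
$$

**Proof of Lemma 4.** The weights $\phi_d^m/\psi_1$ satisfy the hypothesis by (B.1). In this proof, averages and norms in $j$ run over $n'$ indices per window, while $\bar\Gamma_i$ keeps its meaning.

Let $T_j$ be the sum $\sum_{|d|\le k'}\omega_d\mathcal E_j^d$ computed from $\chi$ in place of $Y$, and let

$$
o_j=\sup_{t_j\le t\le t_{j+5l}}\big(|X_t-X_{t_j}|+|\Theta_t-\Theta_{t_j}|\big).
$$

In each factor of $\mathcal E_j^d$, replace every $Y_{j+a}$ by $X_{t_j}+\Theta_{t_j}\chi_{j+a}$. The term $X_{t_j}$ cancels. Given $\mathcal F_\infty$, the new factor has bounded $L^4$ norm, and the change has $L^4$ norm at most $Co_j$. By (A.4) and (A.5),

$$
\Big\|\sum_{|d|\le k'}\omega_d\mathcal E_j^d-\Theta_{t_j}T_j\Theta_{t_j}\Big\|_2
\le Ck'\|o_j+o_j^2\|_2\le Ck'(l\Delta)^{1/2}\le Cm^{-11/40}=o(m^{-1/4}).
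$$

Next, we center $T_j$. Its part with $d\ge0$ factors as

$$
(\chi_j-\bar\chi_{j+2l})\sum_{d=0}^{k'}\omega_d(\chi_{j+d}-\bar\chi_{j+4l})^\top.
$$

By Lemma 5(b), the second factor has $L^4$ norm at most $C(\sqrt{k'}+k'/\sqrt l)\le C\sqrt{k'}$. The part with $d<0$ is the transpose of a product of the same form, so $\mathbb E|T_j|^2\le Ck'$. Lemma 5(a) with $\ell=5l$ gives

$$
\|\operatorname{av}\Theta_{t_j}(T_j-\mathbb ET_j)\Theta_{t_j}\|_2^2\le Ck'l/b\le Ch\,m^{53/40-2\kappa}=o(h),
$$

because $53/40<4/3<2\kappa$. This average is centered under $\mathbb E_i$, so it is negligible.

It remains to compute the mean. For $0\le d\le k'\le l$, expand $(\chi_j-\bar\chi_{j+2l})(\chi_{j+d}-\bar\chi_{j+4l})^\top$. Apart from $\chi_j\chi_{j+d}^\top$, each product pairs indices at least $l$ apart. Hence,

$$
\mathbb ET_j=\sum_{|d|\le k'}\omega_d\Lambda(d)+O(k'l^{-v})=R+O\big((k')^{1-v}+1/k\big)=R+o(m^{-1/4}),
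$$

where we used $\tau(v-1)>1/4$. We are left with the average of $\Gamma_{t_j}$ over $n'$ indices. Since $n'-n\le2k$, it differs from $\bar\Gamma_i$ by at most $C\eta\operatorname{osc}_i\Gamma$, which is negligible by (A.1) and (A.5). ∎
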